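\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bU}{\mathbb U}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\e}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Exact Controllability of Linear Stochastic Differential Equations with Noise-Continuous Coefficients Is Independent of the Exponent}
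\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $L^p$-exact controllability of linear stochastic differential equations is studied for random coefficients and a diffusion control matrix of arbitrary rank. The controls are either square integrable in time, or have a drift part that is merely integrable. The coefficients, normalized in the second case, are assumed to be bounded and to depend on the noise in a uniformly continuous way. It is proved that exact controllability for one $p\in(1,\infty)$ then implies it for all, and a necessary and sufficient condition is given. This condition is equivalent to the regular solvability of a backward stochastic Riccati equation with positive definite initial value; for the second class of controls, that equivalence uses an additional continuity assumption in time. An example shows that, without continuity in the noise, controllability can depend on $p$.
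\end{abstract}

\noindent{\bf Keywords:} $L^p$-exact controllability, random coefficients, observability inequality, backward stochastic Riccati equation, reverse H\"older inequality.

\medskip
\noindent{\bf AMS subject classification:} 93B05, 93E20, 60H10

\section{Introduction}

Fix $T>0$. Let $W(\cdot)$ be a $d$-dimensional standard Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and let $\mathbb F=\{\cF_t\}$ be its augmented filtration. We study the controlled system
\begin{equation}\label{state}
dX(t)=[A(t)X(t)+B(t)u(t)]dt+\sum_{k=1}^d[C_k(t)X(t)+D_k(t)u(t)]dW_k(t),\qquad t\in[0,T],
\end{equation}
with state in $\R^n$, control in $\R^m$, and progressively measurable coefficients. The matrices $C_k$ and $D_k$ are stacked into $C\in\R^{nd\times n}$ and $D\in\R^{nd\times m}$. Two classes of progressively measurable controls will be used:
\begin{align*}
\cU^p&=\Big\{u\ \Big|\ \E\Big(\int_0^T|Bu|dt\Big)^p+\E\Big(\int_0^T|Du|^2dt\Big)^{p/2}<\infty\Big\},\\
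\bU^p&=\Big\{u\ \Big|\ \E\Big(\int_0^T|u|^2dt\Big)^{p/2}<\infty\Big\}.
\end{align*}
Following Wang--Yang--Yong--Yu \cite{WYYY}, we call \eqref{state} {\it $L^p$-exactly controllable} by one of these classes if, for all $x\in\R^n$ and $\xi\in L^p_{\cF_T}(\Omega;\R^n)$, the class contains a control that steers $X(0)=x$ to $X(T)=\xi$.

For constant coefficients and the class $\bU^2$, the theory is complete. Peng \cite{Peng} showed that $D$ has to be surjective and found a Kalman-type condition. Approximate controllability was characterized by Buckdahn--Quincampoix--Tessitore \cite{BQT} and Goreac \cite{Goreac}. Recently, Sun \cite{Sun} gave a Hautus test, and L\"u--Wang \cite{LW} classified exact, null and approximate controllability for every $d$. Time-varying systems with surjective $D$ were treated by Liu--Peng \cite{LP} and Bi--Sun--Xiong \cite{BSX}.

The class $\cU^p$ behaves differently. L\"u--Yong--Zhang \cite{LYZ} discovered that an adapted drift which is only integrable in time can produce any terminal value, so surjectivity of $D$ is no longer necessary. For random coefficients, \cite{WYYY} gives a sufficient condition and an obstruction when $D=0$, and a Gramian criterion when $D$ is surjective. The intermediate ranks are left open there, at the end of Section 3. None of the conditions found in the two extreme cases involves $p$, apart from integrability assumptions on the coefficients. This raises a second question: does $L^p$-exact controllability depend on $p$ at all?

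In this paper we answer both questions for bounded coefficients that are {\it noise-continuous}, that is, change little when the Brownian motion is resampled on a short interval (Definition \ref{nc}). For $\cU^p$, these assumptions are placed on the normalized coefficients \eqref{HQP}. They allow all bounded uniformly continuous functionals of a diffusion with Lipschitz coefficients and bounded volatility. No rank condition and no regularity in time is required. Our main result, Theorem \ref{main}, says that such a system is $L^p$-exactly controllable either for every $p\in(1,\infty)$ or for none, and it gives a necessary and sufficient condition. The central part of that condition is
$$|\cD(t)^\top z|+\sum_{k=1}^dV_t(z_k)\geq\delta|z|,\qquad z=(z_1,\dots,z_d)\in\R^{nd}.$$
Here $\cD$ is $D$ or the projection onto its range, and the random seminorm $V_t$ records the directions in which the state can be driven to zero after time $t$. This inequality takes the place of Peng's rank condition. Theorem \ref{riccati} expresses the whole criterion through one backward stochastic Riccati equation, with an extra continuity assumption in time in the case of $\cU^p$. For $\bU^p$, that equation yields a single steering control which has minimal norm for $p=2$, and minimal norm up to a constant factor for every other $p$ (Theorem \ref{norm}). Example \ref{counter} shows that noise-continuity cannot be removed from the result for $\cU^p$.

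The difficulty is that a lower bound for an operator in one $L^q$ space says little about its lower bounds in distant ones. We proceed backward in time. If the observability estimates hold on $[t,T]$ for a whole interval of exponents, a reverse H\"older inequality shows that the corresponding seminorms $V_t$ are small in the same directions. A local estimate, obtained from the displayed inequality, then extends all these estimates to $[t-h,T]$. The step $h$ does not depend on the constants accumulated so far, so the process reaches time $0$.

Several tools are borrowed. Resampling on an interval is the decoupling of Geiss--Ylinen \cite{GY}. The self-improvement of reverse H\"older inequalities is due to Gehring \cite{Gehring}; see \cite{Kaz} for martingales. We use the BMO inequalities and the slicing method of Delbaen--Tang \cite{DT}, and Tang's theorem \cite{Tang} on Riccati equations. The link between uniform convexity in $L^2$ and Riccati equations with random coefficients is due to Sun--Xiong--Yong \cite{SXY}. What we add to that link is the smallness, on short intervals, of the martingale part of the solution, and the passage between exponents.

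Section 2 contains the hypotheses and some inequalities. In Section 3 we characterize the observability inequality and prove that it is independent of the exponent. Section 4 gives the controllability criteria and the examples. Section 5 deals with norm optimal controls.

\section{Preliminaries}

We may work on the canonical Wiener space, with Borel nonanticipative coefficients. The conditional expectation $\E_t=\E[\,\cdot\,|\cF_t]$ is computed by integrating out the increments after time $t$, so it is jointly measurable in any parameters. Throughout, $p,q\in(1,\infty)$, and $1/p+1/q=1$ when both appear. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$. For a process $f$, put
$$|f|_{s,t}=\Big(\int_s^t|f(r)|^2dr\Big)^{1/2},\qquad f^*_{s,t}=\esssup_{r\in[s,t]}|f(r)|,\qquad\|f\|_{q;s,t}=\big\||f|_{s,t}\big\|_q.$$
The letter $K$ denotes a generic constant. All constants in this section are uniform for $q$ in compact subsets of $(1,\infty)$. A {\it modulus} is a nondecreasing function $\varpi\geq0$ with $\varpi(0+)=0$.

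Let $W'$ be an independent copy of $W$. For $s\leq t$, let $W^{s,t}$ be the Brownian motion that has the increments of $W'$ on $[s,t]$ and those of $W$ elsewhere. If $F$ is a functional of $W$, then $F^{s,t}$ is the same functional of $W^{s,t}$.

\begin{definition}\label{nc}
A bounded process $F$ is {\it noise-continuous} if, for some modulus $\varpi$,
$$\E_s\big[(F-F^{s,t})^*_{0,T}\big]\leq\varpi(t-s)\quad\hbox{a.s.},\qquad0\leq s\leq t\leq T.$$
Here $\E_s$ also integrates out $W'$. A random variable is regarded as a process that is constant in time.
\end{definition}

Bounded deterministic functions are noise-continuous. More generally, let $\Xi$ solve an It\^o equation with Lipschitz coefficients and bounded diffusion coefficient. Gronwall's inequality gives $\E_s\sup_r|\Xi(r)-\Xi^{s,t}(r)|^2\leq K(t-s)$. Hence $f(r,\Xi(\cdot\wedge r))$ is noise-continuous whenever $f$ is bounded, measurable in $r$, and uniformly continuous in the path, uniformly in $r$.

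Integrating out $W'$ shows that an adapted noise-continuous process satisfies
\begin{equation}\label{freeze}
\E_s\big[(F-\E_sF)^*_{s,t}\big]\leq\varpi(t-s).
\end{equation}

Let $\dagger$ denote the Moore--Penrose inverse. The {\it normalized coefficients} are $H,Q,\Pi$, where
\begin{equation}\label{HQP}
H=BD^\dagger,\qquad Q=DD^\dagger,\qquad\widehat B=B(I-D^\dagger D),\qquad\Pi=\widehat B\widehat B^\dagger.
\end{equation}
Thus $Q$ and $\Pi$ are the orthogonal projections onto the range of $D$ and onto $B(\ker D)$. We introduce the following hypotheses.

\medskip
{\bf(H1)} $A,C,H$ are bounded.

{\bf(H1)$'$} $A,C,B,D$ are bounded.

{\bf(H2)} $A,C,H,Q,\Pi$ are noise-continuous.

{\bf(H2)$'$} $A,C,B,D$ are noise-continuous.

{\bf(H3)} For some modulus $\varpi$, $\E_s|\Pi(t)-\Pi(s)|\leq\varpi(t-s)$ a.s., for all $0\leq s\leq t\leq T$.

\medskip
The unprimed hypotheses go with $\cU^p$, and the primed ones with $\bU^p$. If the nonzero singular values of $D$ and $\widehat B$ are bounded away from zero, then (H1)$'$--(H2)$'$ imply (H1)--(H2).

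The adjoint equation is
\begin{equation}\label{adj}
dY=-(A^\top Y+C^\top Z)dr+\sum_{k=1}^dZ_kdW_k,\qquad Z=(Z_1,\dots,Z_d)\in\R^{nd}.
\end{equation}
We shall mostly read it forward, with $Z$ as an input. An {\it $L^q$-pair} on $[s,t]$ is an adapted solution with $\|Y(s)\|_q+\|Z\|_{q;s,t}<\infty$. For such a pair, put $U_{s,t}=Y^*_{s,t}+|Z|_{s,t}$. The usual forward and backward estimates (see \cite{BDHPS} for the latter) are
\begin{equation}\label{basic}
\|U_{s,t}\|_q\leq K\big(\|Y(s)\|_q+\|Z\|_{q;s,t}\big),\qquad\|U_{s,t}\|_q\leq K\|Y(t)\|_q.
\end{equation}
Moreover,
\begin{equation}\label{drift}
\int_s^t|A^\top Y+C^\top Z|dr\leq K\sqrt{t-s}\,U_{s,t},\qquad|\E_sY(t)-Y(s)|\leq K\sqrt{t-s}\,\E_sU_{s,t}.
\end{equation}

The next lemma is \cite[Lemmas 1.4 and 1.6]{DT}. Its hypothesis passes from deterministic times to stopping times by discretization.

\begin{lemma}\label{bmo}
Let $\Lambda,f,g$ be progressively measurable, with $f$ continuous. If $\E_r|\Lambda|_{r,t}^2\leq\beta^2$ for every $r\in[s,t]$, then
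$$\big\||\Lambda||f|\big\|_{q;s,t}\leq K\beta\|f^*_{s,t}\|_q,\qquad\Big\|\int_s^t|\Lambda||g|dr\Big\|_q\leq K\beta\|g\|_{q;s,t}.$$
\end{lemma}

\begin{lemma}\label{interp}
Let $dS=b\,dr+\sum_k\sigma_kdW_k$ on $[s,t]$, with $\|\sigma\|_{q;s,t}<\infty$. Then for every $\gamma\in(0,1]$,
$$\|\sigma\|_{q;s,t}\leq\gamma\Big\|\int_s^t|b|dr\Big\|_q+\frac K\gamma\|S^*_{s,t}\|_q.$$
\end{lemma}

\begin{proof}
By It\^o's formula,
$$|\sigma|_{s,t}^2\leq(S^*_{s,t})^2+2S^*_{s,t}\int_s^t|b|dr+2\Big|\sum_k\int_s^t\langle S,\sigma_k\rangle dW_k\Big|.$$
Take square roots and $L^q$ norms. By the Burkholder--Davis--Gundy inequality with exponent $q/2$, the last term contributes at most $K\|S^*_{s,t}\|_q^{1/2}\|\sigma\|_{q;s,t}^{1/2}$. Young's inequality finishes the proof.
\end{proof}

We also need to represent seminorms by matrices in a linear way. Let $\mu$ be the standard Gaussian measure on $\R^n$. For a seminorm $V$, or a difference of two seminorms, put
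$$[V]=\max_{|y|=1}|V(y)|,\qquad\mathsf M(V)=\int_{\R^n}V(x)(xx^\top-I)\mu(dx).$$

\begin{lemma}\label{matrix}
Every seminorm $V$ satisfies $|\mathsf M(V)y|\leq V(y)$. Given $L,\gamma>0$, there is a $K_\gamma$ such that
$$V(y)\leq\gamma|y|+K_\gamma|\mathsf M(V)y|$$
for all $y$ and all seminorms $V$ with $[V]\leq L$.
\end{lemma}

\begin{proof}
Integration by parts gives $\mathsf M(V)y=\int x\,\partial_yV(x)\mu(dx)$. Since $|\partial_yV|\leq V(y)$, the first claim follows.

Let $|y|=1$ and $V(y)>0$. For $x'\perp y$, the derivative of $a\mapsto V(x'+ay)$ is nondecreasing, with limits $\pm V(y)$. It therefore has positive Gaussian covariance with $a$, and so $\langle\mathsf M(V)y,y\rangle>0$. The pairs $(V,y)$ with $[V]\leq L$, $|y|=1$ and $V(y)\geq\gamma$ form a compact set, on which $|\mathsf M(V)y|$ is continuous and positive. This gives the second claim.
\end{proof}

\section{Duality and Observability Inequality}

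In this section, $A,C,\cB,\cD,G$ are bounded progressively measurable matrix processes, and $\bar G$ is a bounded $\cF_T$-measurable matrix. We call them the {\it data}. For a solution of \eqref{adj}, define
$$\cO_{s,t}=(GY)^*_{s,t}+|\cB^\top Y+\cD^\top Z|_{s,t},\qquad\cO_s=\big(\cO_{s,T}^2+|\bar GY(T)|^2\big)^{1/2}.$$
Pathwise, these are seminorms in $(Y,Z)$. They satisfy $\max(\cO_{s,t},\cO_t)\leq\cO_s\leq\cO_{s,t}+\cO_t$ and $\cO_s\leq KU_{s,T}$. The {\it observability inequality} with exponent $q$ is
\begin{equation}\label{obs}
\|Y(T)\|_q\leq K\|\cO_0\|_q\qquad\hbox{for all $L^q$-pairs on }[0,T].
\end{equation}
Three choices of data will be needed:
\begin{align}
(\cB,\cD,G,\bar G)&=(H,Q,\Pi,0),\label{d1}\\
(\cB,\cD,G,\bar G)&=(B,D,0,0),\label{d2}\\
(\cB,\cD,G,\bar G)&=\big((H\ \ \Pi),\,(Q\ \ 0),\,0,\,\Pi(T)\big).\label{d3}
\end{align}
The part of the following result that concerns $\bU^p$ is contained in \cite[Theorem 4.2]{WYYY}.

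\begin{proposition}\label{dual}
Let {\rm(H1)} (respectively, {\rm(H1)$'$}) hold. Then \eqref{state} is $L^p$-exactly controllable by $\cU^p$ (respectively, $\bU^p$) if and only if \eqref{obs} holds for the data \eqref{d1} (respectively, \eqref{d2}).
\end{proposition}

\begin{proof}
By linearity, controllability means that $u\mapsto X(T)$, with $X(0)=0$, maps onto $L^p_{\cF_T}(\Omega;\R^n)$. A bounded operator between Banach spaces is onto if and only if its adjoint is bounded below. It\^o's formula gives
\begin{equation}\label{pairing}
\E\langle X(T),Y(T)\rangle=\E\int_0^T\big(\langle Bu,Y\rangle+\langle Du,Z\rangle\big)dt.
\end{equation}

The pairs $(Bu,Du)$ with $u\in\cU^p$ are exactly the pairs $(\Pi v+Hw,Qw)$, where $v,w$ are progressively measurable and $\int_0^T|v|dt+|w|_{0,T}\in L^p(\Omega)$. Indeed, given $u$, take $w=Du$ and $v=Bu-Hw$. Given $(v,w)$, take $u=\widehat B^\dagger v+D^\dagger w$. In these variables, the integrand in \eqref{pairing} is $\langle v,\Pi Y\rangle+\langle w,H^\top Y+QZ\rangle$.

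For both classes, it remains to check the following for progressively measurable $f$: the norms of the functionals $w\mapsto\E\int\langle w,f\rangle dt$ and $v\mapsto\E\int\langle v,f\rangle dt$ are comparable to $\|f\|_{q;0,T}$ and $\|f^*_{0,T}\|_q$. The upper bounds are H\"older's inequality.

For the first lower bound, take $w(t)=|f|_{0,t}^{q-2}f(t)$, interpreted as zero when $|f|_{0,t}=0$. Then
$$\int_0^T\langle w,f\rangle dt=\frac2q|f|_{0,T}^q,\qquad|w|_{0,T}=(q-1)^{-1/2}|f|_{0,T}^{q-1}.$$
For the second, let $l_j(t)$ be the Lebesgue measure of $\{r\leq t:|f(r)|>2^j\}$, and take
$$v(t)=\frac1\e\sum_{j\in\mathbb Z}2^{j(q-1)}\1_{\{|f(t)|>2^j,\ l_j(t)<\e\}}\frac{f(t)}{|f(t)|}.$$
Then $\int|v|dt\leq K(f^*_{0,T})^{q-1}$ and $\liminf_{\e\downarrow0}\int\langle v,f\rangle dt\geq(f^*_{0,T}/2)^q$. Fatou's lemma completes the proof.
\end{proof}

Fix $t$ and a path $\omega$ on $[0,t]$. Substituting $\omega$ into the data produces a system on $[t,T]$ that is driven by $W(\cdot)-W(t)$ alone. We call it the {\it $(t,\omega)$-system}. Its inputs $Z$ with $\|Z\|_{q;t,T}<\infty$ form a separable reflexive space $\mathcal Z_t^q$, which does not depend on $\omega$. Define
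\begin{equation}\label{V}
V_t^q(\omega,y)=\inf\big\{\|\cO_t\|_q\ \big|\ (Y,Z)\hbox{ is an $L^q$-pair of the $(t,\omega)$-system},\ Y(t)=y\big\}.
\end{equation}
The superscript $q$ is an index. This is an $\cF_t$-measurable seminorm in $y$, and it is nondecreasing in $q$. Taking $Z=0$ gives $[V_t^q]\leq K$. Also, $V_T^q(y)=|\bar Gy|$. For $\zeta\in L^q_{\cF_t}(\Omega;\R^n)$ we have
\begin{equation}\label{dpp}
\|V_t^q(\zeta)\|_q=\inf\big\{\|\cO_t\|_q\ \big|\ (Y,Z)\hbox{ is an $L^q$-pair on }[t,T],\ Y(t)=\zeta\big\}.
\end{equation}
Here ``$\leq$'' follows by conditioning on $\cF_t$. For ``$\geq$'', take a dense sequence in $\mathcal Z_t^q$ that begins with $0$. For each $\omega$, use the best of its first $j$ members, and let $j\to\infty$ by dominated convergence.

We can now formulate three conditions on $V=V^q$.

\medskip
{\bf(a)} $V_0(y)>0$ for all $y\neq0$.

{\bf(b)} There is a $\delta>0$ such that, for a.e.\ $t$, almost surely,
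$$|\cD(t)^\top z|+\sum_{k=1}^dV_t(z_k)\geq\delta|z|,\qquad\forall z\in\R^{nd}.$$

{\bf(c)} For some modulus $\varpi$, $\E_s\big([V_t-\E_sV_t]\big)\leq\varpi(t-s)$ a.s., for all $0\leq s\leq t\leq T$.

\medskip
The first two are necessary without any continuity assumption.

\begin{proposition}\label{nec}
If \eqref{obs} holds, then $V=V^q$ satisfies {\rm(a)} and {\rm(b)}.
\end{proposition}

\begin{proof}
By \eqref{basic}, $|Y(0)|\leq K\|\cO_0\|_q$, which gives (a).

For (b), it suffices to treat one fixed $z$, with $\delta$ independent of $z$. Let $y$ be one of the $z_k$, and let $\ell_-(r)$ and $\ell_+(r)$ be the left and right essential upper limits of $|G(\cdot)y|$ at $r$. Pathwise, $\ell_-\leq\ell_+$ outside a countable set. Indeed, if $\ell_+(r)<c<\ell_-(r)$ with $c$ rational, then some interval $(r,r+\e)$ contains no other point with this property for the same $c$.

Thus, for a.e.\ $r\in(0,T)$, we have $\ell_-(r)\leq\ell_+(r)$ a.s. Now $\ell_-(r)$ is $\cF_r$-measurable, and every pair with $Y(r)=y$ has $\cO_r\geq\ell_+(r)$, because $Y$ is continuous. Therefore
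\begin{equation}\label{left}
\lim_{\e\downarrow0}(Gz_k)^*_{r-\e,r}\leq V_r(z_k)\quad\hbox{a.s.},\qquad1\leq k\leq d.
\end{equation}
Fix such an $r$ which is also almost surely a Lebesgue point of $|\cD^\top z|^2$.

Let $r'<r$, $\Gamma\in\cF_{r'}$ and $0<\e<r-r'$. On $[0,r]$, take $Y(0)=0$ and $Z=\e^{-1/2}z\1_\Gamma\1_{[r-\e,r]}$. After time $r$, continue the pair almost optimally in the sense of \eqref{dpp}. From \eqref{basic}, \eqref{drift} and \eqref{obs},
$$|z|\,\|\1_\Gamma\|_q\leq K\big\|\cO_{r-\e,r}+V_r(Y(r))\big\|_q\leq K\big\|\1_\Gamma\big(\e^{-1/2}|\cD^\top z|_{r-\e,r}+g_\e\zeta_\e\big)\big\|_q+K\sqrt\e\,|z|,$$
where
$$g_\e=\e^{-1/2}\big(W-W(r-\e)\big)^*_{r-\e,r},\qquad\zeta_\e=\sum_k\big((Gz_k)^*_{r-\e,r}+V_r(z_k)\big).$$
By \eqref{left}, $\zeta_\e$ decreases to some $\zeta\leq2\sum_kV_r(z_k)$. The difference $\zeta_\e-\E_{r-\e}\zeta$ is bounded and tends to zero a.s. The variable $g_\e$ is independent of $\cF_{r-\e}$, and it has a fixed law with all moments finite. Letting $\e\downarrow0$, we obtain
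$$|z|^q\,\mathbb P(\Gamma)\leq K\,\E\Big[\1_\Gamma\Big(|\cD(r)^\top z|+\sum_kV_r(z_k)\Big)^q\Big].$$
These sets $\Gamma$ form an algebra that generates $\cF_r$, so (b) follows.
\end{proof}

Next, consider the coercivity estimate
\begin{equation}\label{coer}
\|Z\|_{q;t,T}\leq\kappa\|\cO_t\|_q\qquad\hbox{for all $L^q$-pairs on $[t,T]$ with }Y(t)=0.
\end{equation}
If \eqref{obs} holds, then \eqref{coer} holds for all $t$ with one $\kappa$: extend the pair by zero and use \eqref{basic}. By subtracting a pair with $Z=0$, we see that \eqref{coer} implies
\begin{equation}\label{coer2}
\|U_{t,T}\|_q\leq K\big(\|Y(t)\|_q+\|\cO_t\|_q\big)\qquad\hbox{for all $L^q$-pairs on }[t,T].
\end{equation}

\begin{lemma}\label{gehring}
Let $J\subset(1,\infty)$ be a compact interval and $\kappa>0$.

{\rm(i)} There are $\e,K>0$, independent of $t$ and of $q\in J$, with the following property. If \eqref{coer} holds, then for a.e.\ $\omega$ and all $y$, the infimum in \eqref{V} is attained by a pair with $\|U_{t,T}\|_{q+\e}\leq K|y|$.

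{\rm(ii)} If \eqref{coer} holds at time $t$ for all $q\in J$, then for each $\gamma>0$ there is a $K_\gamma$ such that, almost surely,
$$V_t^{q'}(y)\leq\gamma|y|+K_\gamma V_t^q(y),\qquad\forall y\in\R^n,\ q,q'\in J.$$
\end{lemma}

\begin{proof}
(i) Apply \eqref{coer} to $\1_\Gamma Z$, where $\Gamma\in\cF_t$ and $Z$ runs through a countable dense subset of $\mathcal Z_t^q$. This shows that \eqref{coer} holds for almost every $(t,\omega)$-system. We work in one such system, with $|y|=1$. The map $Z\mapsto\|\cO_t\|_q$ is convex, continuous and coercive on a reflexive space. Hence it has a minimizer $(Y,Z)$.

Write $U=U_{t,T}\geq1$. For $\lambda\geq1$, let
$$\tau=\inf\{r\geq t\mid U_{t,r}>\lambda\}\wedge T,\qquad\Gamma=\{U>\lambda\}=\{\tau<T\}.$$
Let $(\bar Y,\bar Z)$ be the pair with $\bar Y(t)=y$ and $\bar Z=Z\1_{[t,\tau]}$, and let $\bar U$ and $\bar\cO_t$ be the associated quantities. The two pairs agree off $\Gamma$. On $\Gamma$ we have $U_{t,\tau}=\lambda$, and so $\bar U+\bar\cO_t\leq K\lambda$. Minimality gives
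$$\|\1_\Gamma\cO_t\|_q\leq\|\1_\Gamma\bar\cO_t\|_q\leq K\lambda\,\mathbb P(\Gamma)^{1/q}.$$
The difference of the two pairs starts from zero, and its observation is at most $\1_\Gamma(\cO_t+\bar\cO_t)$. Applying \eqref{coer2} to this difference, we get
$$\E\big[U^q\1_{\{U>\lambda\}}\big]\leq K_1\lambda^q\,\mathbb P(U>\lambda),\qquad\lambda\geq1.$$
Multiply by $\e\lambda^{\e-1}$ and integrate over $[1,L]$:
$$\E\big[U^q\big((U\wedge L)^\e-1\big)\big]\leq K_1\e\,\E(U\wedge L)^{q+\e}.$$
With $\e=1/(2K_1)$, this gives $\E[U^q(U\wedge L)^\e]\leq2\E U^q\leq2(1+K_1)$. Now let $L\to\infty$.

(ii) The minimizer in (i) has $\|\cO_t\|_q=V_t^q(y)$ and $\|\cO_t\|_{q+\e}\leq K|y|$. By H\"older's inequality,
$$V_t^{q+\e/2}(y)\leq KV_t^q(y)^\theta|y|^{1-\theta}$$
for some $\theta\in(0,1)$. Start at $\min J$ and apply this finitely many times, until $\max J$ is passed. Monotonicity in $q$ and Young's inequality give the claim.
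\end{proof}

\begin{proposition}\label{necc}
If the data are noise-continuous and \eqref{obs} holds, then $V=V^q$ satisfies {\rm(c)}.
\end{proposition}

\begin{proof}
Take two paths $\omega,\omega'$ on $[0,t]$ for which Lemma \ref{gehring}(i) holds. Let $\Delta$ be the sum of the $L^\infty(t,T)$ distances between the data of the two systems, including the distance between the two matrices $\bar G$. This is a bounded function of the increments after $t$.

Use the minimizing input $Z$ of the $(t,\omega)$-system in the $(t,\omega')$-system, with the same initial value $y$. The stochastic integrals cancel in the difference $Y-Y'$ of the two solutions. Gronwall's inequality therefore gives, pathwise,
$$(Y-Y')^*_{t,T}+|\cO_t-\cO_t'|\leq K\Delta U_{t,T}.$$
By Lemma \ref{gehring}(i), H\"older's inequality and symmetry,
$$[V_t(\omega)-V_t(\omega')]\leq K(\E\Delta)^\theta,$$
with $K$ and $\theta\in(0,1)$ independent of $t,\omega,\omega'$.

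Now let $\omega$ and $\omega'$ be the paths of $W$ and $W^{s,t}$ on $[0,t]$. These two Brownian motions have the same increments after $t$. Noise-continuity and Jensen's inequality bound the $\cF_s$-conditional expectation of $[V_t(W)-V_t(W^{s,t})]$ by $K\varpi(t-s)^\theta$. Integrating $W'$ out of $V_t(W^{s,t})$ yields $\E_sV_t$, and (c) follows.
\end{proof}

The following local estimate is the main step. Its hypotheses involve one exponent, and its conclusion holds for the others.

\begin{proposition}\label{local}
Let $G$ be noise-continuous, and let $V=V^{q_0}$ satisfy {\rm(b)} and {\rm(c)} for some $q_0$. For each compact interval $J\subset(1,\infty)$, there are $h,K>0$ such that
\begin{equation}\label{loc}
\|Z\|_{q;s,t}\leq K\big\|\cO_{s,t}+V_t(Y(t))\big\|_q
\end{equation}
whenever $q\in J$, $0<t-s\leq h$, and $(Y,Z)$ is an $L^q$-pair on $[s,t]$ with $Y(s)=0$.
\end{proposition}

\begin{proof}
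Below, $o(1)$ denotes a deterministic quantity that tends to zero with $h$, uniformly in all other parameters. Write
$$\cA=\cO_{s,t}+V_t(Y(t)),\qquad U=U_{s,t},\qquad\|Z\|=\|Z\|_{q;s,t}.$$
By \eqref{basic}, $\|U\|_q\leq K\|Z\|$. Define random seminorms
$$\phi_r(y)=(Gy)^*_{r,t}+V_t(y),\qquad\nu_r=\E_r\phi_r,\qquad r\in[s,t),$$
and put $\phi_r=V_t$ for $r\geq t$. The family $\phi_r$ is bounded, nonincreasing and right-continuous in $r$. It need not be adapted.

\smallskip
{\it Step 1. A pointwise inequality.} Let $\Gamma\in\cF_r$. Consider the pair with $Y(r)=y\1_\Gamma$ and $Z=0$ on $[r,t]$, continued almost optimally after $t$. Formula \eqref{dpp} at the times $r$ and $t$ gives
$$\|\1_\Gamma V_r(y)\|_{q_0}\leq2\big\|\1_\Gamma\big(\phi_r(y)+K\sqrt h\,|y|\big)\big\|_{q_0}.$$
Since $\Gamma$ is arbitrary,
$$V_r(y)^{q_0}\leq K|y|^{q_0-1}\nu_r(y)+o(1)|y|^{q_0}.$$
Combine this with (b), Young's inequality and Lemma \ref{matrix}. For small $h$ and a.e.\ $(r,\omega)$, we obtain
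\begin{equation}\label{ell}
|z|\leq K\Big(|\cD(r)^\top z|+\sum_k|\mathsf M(\nu_r)z_k|\Big),\qquad\forall z\in\R^{nd}.
\end{equation}

{\it Step 2. The quantity $\nu_r(Y(r))$ is observed.} Fix $r\in[s,t)$, and put
$$\widetilde G(\cdot)=\E_rG(\cdot),\qquad\widetilde V=\E_rV_t,\qquad\Delta_r=(G-\widetilde G)^*_{r,t}+[V_t-\widetilde V].$$
The variable $\Delta_r$ is bounded, and $\E_r\Delta_r\leq o(1)$ by \eqref{freeze} and (c). Since $\widetilde G$ and $\widetilde V$ are $\cF_r$-measurable, Jensen's inequality and \eqref{drift} give, for $\theta\in[r,t]$,
\begin{align*}
|\widetilde G(\theta)Y(r)|&\leq\E_r|\widetilde G(\theta)Y(\theta)|+K\sqrt h\,\E_rU,\\
\widetilde V(Y(r))&\leq\E_r\widetilde V(Y(t))+K\sqrt h\,\E_rU.
\end{align*}
For a.e.\ $\theta$, both right-hand sides are at most $\E_r[\cA+(\Delta_r+K\sqrt h)U]$. Also,
$$\nu_r(y)\leq(\widetilde Gy)^*_{r,t}+\widetilde V(y)+o(1)|y|.$$
Fix $a\in(1,\min J)$. H\"older's inequality now yields
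\begin{equation}\label{jensen}
\nu_r(Y(r))\leq2\E_r\cA+o(1)\big(\E_rU^a\big)^{1/a}.
\end{equation}

{\it Step 3. A matrix It\^o process with a small martingale part.} For $\e>0$, let
$$m(r)=\frac1\e\int_r^{r+\e}\mathsf M(\phi_\theta)d\theta,\qquad M(r)=\E_rm(r),\qquad r\in[s,t].$$
For $\theta<\theta'$, monotonicity gives
$$|\mathsf M(\phi_\theta)-\mathsf M(\phi_{\theta'})|\leq\int(\phi_\theta-\phi_{\theta'})(x)\,|xx^\top-I|\,\mu(dx),$$
and the right-hand side telescopes. Hence $m$ is Lipschitz and $\int_s^t|\dot m|dr\leq K$ pathwise, with $K$ independent of $\e$. By martingale representation,
$$dM(r)=\E_r\dot m(r)\,dr+\sum_k\Lambda_k(r)dW_k(r).$$

Fix $r$, and construct $\widetilde m$ on $[r,t]$ in the same way as $m$, from the $\widetilde G$ and $\widetilde V$ of Step 2. It is $\cF_r$-measurable, its total variation is at most $K$, and $|M(\theta)-\widetilde m(\theta)|\leq K\E_\theta\Delta_r$. Apply It\^o's formula to $|M-\widetilde m|^2$. Since $M-\widetilde m$ is adapted, we may replace $\E_\theta\dot m(\theta)$ by $\dot m(\theta)$ under $\E_r$. Thus, by Doob's inequality,
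\begin{equation}\label{small}
\begin{aligned}
\E_r|\Lambda|^2_{r,t}&\leq\E_r\Big[|M(t)-\widetilde m(t)|^2+2\int_r^t|M-\widetilde m|\big(|\dot m|+|\dot{\widetilde m}|\big)d\theta\Big]\\
&\leq K\,\E_r\sup_{\theta\in[r,t]}\E_\theta\Delta_r\leq K(\E_r\Delta_r^2)^{1/2}\leq o(1).
\end{aligned}
\end{equation}

{\it Step 4. Conclusion.} The process $S=MY$ has diffusion coefficients $MZ_k+\Lambda_kY$ and drift
$$b=(\E_r\dot m)Y+\sum_k\Lambda_kZ_k-M(A^\top Y+C^\top Z).$$
The dual form of Doob's inequality states that $\|\int\E_rf(r)dr\|_q\leq q\|\int f(r)dr\|_q$ for $f\geq0$. Apply it to $f=|\dot m||Y|$. Together with Lemma \ref{bmo}, this gives $\|\int_s^t|b|dr\|_q\leq K\|Z\|$.

By linearity of $\mathsf M$, the matrix $M(r)$ is the image under $\mathsf M$ of a seminorm that does not exceed $\nu_r$. So $|S(r)|\leq\nu_r(Y(r))$ by Lemma \ref{matrix}. Since $S$ is continuous, \eqref{jensen} at rational times and Doob's inequality give
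$$\|S^*_{s,t}\|_q\leq K\|\cA\|_q+o(1)\|Z\|.$$
Lemmas \ref{bmo} and \ref{interp}, with \eqref{small}, now show that
$$\sum_k\|MZ_k\|_{q;s,t}\leq K\gamma\|Z\|+\frac K\gamma\big(\|\cA\|_q+o(1)\|Z\|\big),$$
uniformly in $\e$. As $\e\downarrow0$, $M(r)\to\mathsf M(\nu_r)$ boundedly. In addition, $\|\cD^\top Z\|_{q;s,t}\leq\|\cA\|_q+o(1)\|Z\|$. Hence \eqref{ell} gives
$$\|Z\|\leq K\gamma\|Z\|+\frac K\gamma\big(\|\cA\|_q+o(1)\|Z\|\big).$$
Choosing first $\gamma$ and then $h$ small proves \eqref{loc}.
\end{proof}

\begin{theorem}\label{extra}
For bounded noise-continuous data, the following are equivalent:

{\rm(i)} \eqref{obs} holds for some $q\in(1,\infty)$;

{\rm(ii)} $V^q$ satisfies {\rm(a)--(c)} for some $q\in(1,\infty)$;

{\rm(iii)} for every $q\in(1,\infty)$, \eqref{obs} holds and $V^q$ satisfies {\rm(a)--(c)}.
\end{theorem}

\begin{proof}
By Propositions \ref{nec} and \ref{necc}, it suffices to derive \eqref{obs} for all exponents from (a)--(c) for $V^{q_0}$. Fix a compact interval $J\subset(1,\infty)$ containing $q_0$, and let $h$ be given by Proposition \ref{local}. Call a time $t$ {\it good} if \eqref{coer} holds at $t$ for all $q\in J$, with one constant. The time $T$ is trivially good.

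Let $t>0$ be good, and put $s=(t-h)^+$. Take $q\in J$ and an $L^q$-pair on $[s,T]$ with $Y(s)=0$. By Lemma \ref{gehring}(ii), \eqref{basic} and \eqref{dpp},
$$\|V_t^{q_0}(Y(t))\|_q\leq\gamma\|Y(t)\|_q+K_\gamma\|V_t^q(Y(t))\|_q\leq K\gamma\|Z\|_{q;s,t}+K_\gamma\|\cO_t\|_q.$$
Insert this into \eqref{loc} and take $\gamma$ small. We get $\|Z\|_{q;s,t}+\|Y(t)\|_q\leq K\|\cO_s\|_q$. Then \eqref{coer2} bounds $\|Z\|_{q;t,T}$ in the same way. All constants are uniform in $q\in J$, so $s$ is good.

Since $h$ is fixed, after finitely many steps we find that $0$ is good. By (a) and Lemma \ref{gehring}(ii), $V_0^q$ is a norm for every $q\in J$. Thus $|Y(0)|\leq K\|\cO_0\|_q$ for every $L^q$-pair on $[0,T]$, and \eqref{coer2} gives \eqref{obs}. As $J$ is arbitrary, the proof is complete.
\end{proof}

\section{Exact Controllability}

Proposition \ref{dual} and Theorem \ref{extra} together give our main result.

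\begin{theorem}\label{main}
Let {\rm(H1)--(H2)} (respectively, {\rm(H1)$'$--(H2)$'$}) hold. The following are equivalent:

{\rm(i)} \eqref{state} is $L^p$-exactly controllable by $\cU^p$ (respectively, $\bU^p$) for some $p\in(1,\infty)$;

{\rm(ii)} the same holds for every $p\in(1,\infty)$;

{\rm(iii)} the seminorms \eqref{V} with $q=2$, for the data \eqref{d1} (respectively, \eqref{d2}), satisfy {\rm(a)--(c)}.
\end{theorem}

Let us interpret the three conditions. By the Hahn--Banach theorem and the norm comparisons in Proposition \ref{dual}, a state $x$ can be driven to zero in the $(t,\omega)$-system exactly when $|\langle x,\cdot\rangle|\leq KV_t(\cdot)$ for some $K$. So (a) is null controllability. Condition (b) says that, uniformly, whatever part of the noise cannot be cancelled at once through $D$ can be removed later. Condition (c) limits how fast this later ability reacts to new noise. It is void for deterministic coefficients.

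\subsection{The case of a quadratic observation}

When $G=0$, the problem \eqref{V} with $q=2$ is linear-quadratic. Its Riccati equation is
\begin{equation}\label{ric}
\left\{\begin{aligned}
&dP=\big(AP+PA^\top-\cB\cB^\top+\cS^\top\cR^{-1}\cS\big)dt+\sum_{k=1}^d\Lambda_kdW_k,\qquad P(T)=\bar G^\top\bar G,\\
&\cR=\cD\cD^\top+I_d\otimes P,\qquad\cS=\Lambda-CP+\cD\cB^\top,
\end{aligned}\right.
\end{equation}
where $\Lambda\in\R^{nd\times n}$ is formed by stacking the symmetric matrices $\Lambda_k$. We call an adapted solution {\it regular} if $P$ is bounded, continuous and positive semidefinite, and if, for some $\delta>0$ and some modulus $\varpi$,
\begin{equation}\label{regular}
\cR\geq\delta I\quad\hbox{a.e., a.s.},\qquad\E_s|\Lambda|_{s,t}^2\leq\varpi(t-s),\quad0\leq s\leq t\leq T.
\end{equation}

\begin{theorem}\label{riccati}
Let {\rm(H1)--(H3)} (respectively, {\rm(H1)$'$--(H2)$'$}) hold, and let $p\in(1,\infty)$. Then \eqref{state} is $L^p$-exactly controllable by $\cU^p$ (respectively, $\bU^p$) if and only if \eqref{ric}, with the data \eqref{d3} (respectively, \eqref{d2}), has a regular solution with $P(0)>0$.
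\end{theorem}

\begin{proof}
By Theorem \ref{main}, we may take $p=q=2$.

\smallskip
{\it Step 1. Under {\rm(H3)}, the inequalities \eqref{obs} for \eqref{d1} and \eqref{d3} are equivalent.} The averages of $\Pi$ over $[T-\e,T]$ converge to $\Pi(T)$ in $L^1$. Hence $\Pi(T)$ is noise-continuous, and $|\Pi(T)Y(T)|\leq(\Pi Y)^*_{0,T}$. So the observation for \eqref{d3} is at most a constant times that for \eqref{d1}.

Conversely, \eqref{drift}, (H3) and H\"older's inequality give, for $r\leq\theta\leq(r+h)\wedge T$,
$$|\Pi(r)Y(r)|\leq\E_r|\Pi(\theta)Y(\theta)|+o(1)\big(\E_rU_{0,T}^{3/2}\big)^{2/3}.$$
Average over $\theta\in[r,r+h]$ if $r\leq T-h$, and take $\theta=T$ otherwise. By Doob's inequality and \eqref{basic},
$$\|(\Pi Y)^*_{0,T}\|_2\leq K_h\big(\|\Pi Y\|_{2;0,T}+\|\Pi(T)Y(T)\|_2\big)+o(1)\|Y(T)\|_2.$$
For small $h$, the last term can be absorbed in \eqref{obs}.

It remains to show, for noise-continuous data with $G=0$, that \eqref{obs} with $q=2$ is equivalent to the stated property of \eqref{ric}.

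\smallskip
{\it Step 2. Sufficiency.} Put $w=Z+\cR^{-1}\cS Y$. It\^o's formula for $\langle PY,Y\rangle$ gives
$$\E\cO_0^2=\langle P(0)Y(0),Y(0)\rangle+\E\int_0^T\langle\cR w,w\rangle dt.$$
The local martingale that arises is a martingale by Lemma \ref{bmo}. On short intervals, that lemma and \eqref{regular} give $\|Z\|_{2;s,t}\leq\|w\|_{2;s,t}+o(1)\|U_{s,t}\|_2$. Therefore $\|U_{s,t}\|_2\leq K(\|Y(s)\|_2+\|w\|_{2;s,t})$. Finitely many such intervals cover $[0,T]$, and \eqref{obs} follows.

\smallskip
{\it Step 3. Necessity: construction of the solution.} Assume \eqref{obs}, and let $V$ be given by \eqref{V} with $q=2$. It satisfies (a)--(c).

We use \cite[Theorems 3.1 and 4.3]{Tang}, which concern a linear-quadratic problem with bounded random coefficients, nonnegative weights, and a uniformly positive control weight. They state that its conditional value is a quadratic form whose matrix is bounded and continuous, and solves the associated Riccati equation with a square integrable martingale integrand.

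For $0<\e\leq1$, apply this to \eqref{adj} with control $Z$ and cost $\E_t(\cO_t^2+\e|Z|_{t,T}^2)$. The cross term is removed by the bounded substitution $Z=\widetilde Z-(\cD\cD^\top+\e I)^{-1}\cD\cB^\top Y$, which leaves a nonnegative state weight. We obtain a solution $(P^\e,\Lambda^\e)$ of \eqref{ric} with $\cR$ replaced by $\cR+\e I$. By \eqref{dpp} and \eqref{coer2}, applied with $Y(t)=y\1_\Gamma$ and $\Gamma\in\cF_t$,
$$V_t(y)^2\leq\langle P^\e(t)y,y\rangle\leq V_t(y)^2+K\e|y|^2.$$
Hence $P^\e$ converges, uniformly in $t$ and a.s.\ uniformly in $\omega$, to a continuous process $P\leq P^\e$ with $\langle P(t)y,y\rangle=V_t(y)^2$. Conditions (a) and (b) give $P(0)>0$ and $\cR\geq\delta I$ for some $\delta>0$.

Consequently, the drift $f^\e$ of $P^\e$ satisfies
\begin{equation}\label{trace}
|f^\e|\leq K(1+|\Lambda^\e|^2),\qquad\tr f^\e\geq c|\Lambda^\e|^2-K,
\end{equation}
with $c,K>0$ independent of $\e$. Since $P^\e$ is bounded, $\E\int_0^T(|\Lambda^\e|^2+|f^\e|)dt\leq K$. It\^o's formula for $|P^\e-P^{\e'}|^2$ then gives
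$$\E|\Lambda^\e-\Lambda^{\e'}|_{0,T}^2\leq K(\e+\e').$$
Passing to the limit, we obtain a solution $(P,\Lambda)$ of \eqref{ric}, whose drift satisfies \eqref{trace} as well.

\smallskip
{\it Step 4. Necessity: the bound on $\Lambda$.} By \eqref{trace},
$$c\,\E_s|\Lambda|_{s,t}^2\leq\tr\big(\E_sP(t)-P(s)\big)+K(t-s).$$
So it suffices to show that $\E_sP(t)-P(s)\leq o(1)I$ as $t-s\to0$.

Let $|y|=1$ and $\Gamma\in\cF_s$. Take a minimizing sequence in \eqref{dpp} with $Y(s)=y\1_\Gamma$. By \eqref{coer2}, we may assume that $\|U_{s,T}\|_2^2\leq K\mathbb P(\Gamma)$. From \eqref{dpp} at time $t$ and convexity,
$$\E\cO_s^2\geq\E\langle P(t)Y(t),Y(t)\rangle\geq\E\Big[\1_\Gamma\big(\langle P(t)y,y\rangle+2\langle P(t)y,Y(t)-y\rangle\big)\Big].$$
In the last term, write $P(t)=(P(t)-\E_sP(t))+\E_sP(t)$. Condition (c) gives $\E_s|P(t)-\E_sP(t)|^2\leq o(1)$, so the first part contributes $o(1)\mathbb P(\Gamma)$. By \eqref{drift}, so does the second. In the limit,
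$$\E\big[\1_\Gamma\langle P(s)y,y\rangle\big]\geq\E\big[\1_\Gamma\langle P(t)y,y\rangle\big]-o(1)\mathbb P(\Gamma).$$
Since $\Gamma$ and $y$ are arbitrary, the proof is complete.
\end{proof}

For an ordinary differential equation and the data \eqref{d2}, $P(0)$ is Kalman's Gramian. For the data \eqref{d3}, the equation has $P(T)=\Pi(T)$ and $\cR=Q+I_d\otimes P$. Thus, under (H3), integrable drift controls have the same effect on exact controllability as square integrable ones together with one impulse at time $T$.

Taking $Z=0$ in \eqref{V} gives $P(t)\leq\Pi(t)+o(1)I$ as $t\uparrow T$. So, under (H1)--(H3), controllability by $\cU^p$ forces
\begin{equation}\label{rank}
Q(t)+I_d\otimes\Pi(t)\geq\delta I\quad\hbox{a.s.}
\end{equation}
for some $\delta>0$ and a.e.\ $t$ near $T$.

\subsection{Two cases with explicit criteria}

The two results of this subsection do not need noise-continuity. In the first, \eqref{rank} holds on the whole interval. The Riccati equation can then be replaced by a linear one, as in \cite[Theorem 3.7]{WYYY} for surjective $D$.

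\begin{theorem}\label{gram}
Let {\rm(H1)} hold, and let \eqref{rank} hold for a.e.\ $t\in[0,T]$. Suppose that $d\Pi=\Pi_0dt+\sum_k\Pi_kdW_k$ with bounded $\Pi_0,\dots,\Pi_d$. Stack $\Pi_1,\dots,\Pi_d$ into $\Pi'$, put
$$\Theta=-(Q+I_d\otimes\Pi)^{-1}(H^\top+\Pi'),$$
and let $\Theta_k$ be its blocks. Let
$$d\cY=-(A^\top+C^\top\Theta)\cY\,dt+\sum_k\Theta_k\cY\,dW_k,\qquad\cY(0)=I.$$
Then, for any $p\in(1,\infty)$, \eqref{state} is $L^p$-exactly controllable by $\cU^p$ if and only if
$$\Psi=\E\int_0^T\cY^\top\big[\Pi+(H^\top+Q\Theta)^\top(H^\top+Q\Theta)\big]\cY\,dt$$
is invertible.
\end{theorem}

\begin{proof}
Use the data \eqref{d1}. For $y\in\R^n$, $(\cY y,\Theta\cY y)$ is an $L^q$-pair, and its observation vanishes exactly when $\Psi y=0$. This proves necessity.

For an arbitrary $L^q$-pair,
$$(Q+I_d\otimes\Pi)(Z-\Theta Y)=(H^\top Y+QZ)+\big((I_d\otimes\Pi)Z+\Pi'Y\big).$$
The last bracket is the diffusion coefficient of $\Pi Y$. So Lemma \ref{interp} and \eqref{basic} give
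$$\|Z-\Theta Y\|_{q;0,T}\leq\gamma\|Y(T)\|_q+K_\gamma\|\cO_0\|_q.$$
The pair $(Y,Z)$ differs from $(\cY Y(0),\Theta\cY Y(0))$ by at most $K\|Z-\Theta Y\|_{q;0,T}$, in the norm $\|U_{0,T}\|_q$. If $\Psi$ is invertible, the $L^q$ norm of the observation of the latter pair is a norm in $Y(0)$. Hence
$$|Y(0)|+\|Y(T)\|_q\leq K\big(\|\cO_0\|_q+\|Z-\Theta Y\|_{q;0,T}\big).$$
Taking $\gamma$ small gives \eqref{obs}.
\end{proof}

\begin{example}
Let $d=1$ and identify $\R^2$ with $\mathbb C$. Let $d\vartheta=a\,dt+c\,dW$, with bounded adapted real processes $a,c$, and let $\alpha$ be a constant with $\sin\alpha\neq0$. Consider
$$dX=e^{i\vartheta}u_1dt+e^{i(\vartheta+\alpha)}u_2dW,\qquad u_1,u_2\in\R.$$
Here $D$ has rank one, and Theorem \ref{gram} applies. A pair with zero observation has $Y=i\rho e^{i\vartheta}$ with real $\rho$. By It\^o's formula, the remaining requirements on it are
$$d\rho=\tfrac12c^2\rho\,dt+c\cot\alpha\,\rho\,dW,\qquad(a+c^2\cot\alpha)\rho=0.$$
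A nonzero solution $\rho$ never vanishes. So the system is $L^p$-exactly controllable by $\cU^p$ if and only if $a\sin\alpha+c^2\cos\alpha\neq0$ on a set of positive $dt\otimes d\mathbb P$ measure.
\end{example}

\begin{theorem}\label{D0}
Let $A,C$ be bounded, $D=0$, and $p\in(1,\infty)$. Then \eqref{state} is $L^p$-exactly controllable by $\cU^p$ if and only if there is a $\delta>0$ such that, almost surely,
$$\ell(y):=\lim_{t\uparrow T}\ \esssup_{r\in[t,T]}|\Pi(r)y|\geq\delta|y|,\qquad\forall y\in\R^n.$$
\end{theorem}

\begin{proof}
Here $H=0$ and $Q=0$. Since $Y$ is continuous, $(\Pi Y)^*_{0,T}\geq\ell(Y(T))$. This proves sufficiency. Conversely, Proposition \ref{nec} and the choice $Z=0$ in \eqref{V} give, for a.e.\ $t$,
$$\delta^q|y|^q\leq\big(V_t^q(y)\big)^q\leq\E_t\Big[\big((\Pi y)^*_{t,T}+K(T-t)|y|\big)^q\Big].$$
The right-hand side tends to $\ell(y)^q$ in $L^1$ as $t\uparrow T$.
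\end{proof}

Taking $\Pi=I$, we see that the loss of integrability in \cite[Theorem 3.2]{WYYY} can be avoided. Theorem \ref{D0} also contains the negative result \cite[Theorem 3.3]{WYYY}.

\subsection{The case of coefficients that are not noise-continuous}

\begin{example}\label{counter}
Let $p_0\in(1,\infty)$. We construct a system with $n=m=2$, $d=1$, $A=C=H=0$, and bounded $B,D$ of constant rank one. It is $L^p$-exactly controllable by $\cU^p$ for every $p\in(1,p_0)$, and for no $p>p_0$.

Let $q_0$ be conjugate to $p_0$, and put $\lambda=2^{1/q_0}$ and $t_k=T(1-2^{-k})$. Let $N$ be the first $k\geq1$ with $W(t_k)\leq W(t_{k-1})$. Identify $\R^2$ with $\mathbb C$, and define the continuous martingale
$$\chi(t)=\E_t\big[(i\lambda)^{N-1}(2-i\lambda)\big].$$
Summing a geometric series gives $\chi(t_k)=(i\lambda)^k$ on $\{N>k\}$. Put $I_k=[t_{k-1},t_k]$ for $k<N$, and $I_N=[t_{N-1},T]$. On $I_k$, the process $\chi$ stays on the segment that joins $(i\lambda)^k$ to $(i\lambda)^{k-1}(2-i\lambda)$. This segment has the unit normal $e_k=i^{k-1}(\lambda+i)/\sqrt{1+\lambda^2}$, and
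\begin{equation}\label{segment}
\langle e_k,\chi(t)\rangle=\lambda^k/\sqrt{1+\lambda^2},\qquad t\in I_k.
\end{equation}
Let $e(t)=e_k$ on the interior of $I_k$, and let $b=i\chi/|\chi|$. The system is
$$dX=b(t)u_1dt+e(t)u_2dW.$$
Its observation is $\cO_0=\langle b,Y\rangle^*_{0,T}+|\langle e,Z\rangle|_{0,T}$.

If $p>p_0$, then $\lambda^q<2$, so $\chi(T)\in L^q$. The nonzero martingale $Y=\chi$ has zero observation. Hence the system is not controllable.

Let $p<p_0$, so that $\beta=\lambda2^{-1/q}>1$. For an $L^q$-pair, write $Y=\rho\chi+\langle b,Y\rangle b$ with real $\rho$, and put
$$R(t)=\sup_{r\leq t}\Big(|\langle b(r),Y(r)\rangle|+\Big|\int_0^r\langle e,Z\rangle dW\Big|\Big).$$
Then $\|R(T)\|_q\leq K\|\cO_0\|_q$. Pairing $Y(t)-Y(t_{k-1})$ with $e_k$ and using \eqref{segment}, we get
\begin{equation}\label{rho}
\lambda^k|\rho(t)-\rho(t_{k-1})|\leq KR(t),\qquad t\in I_k,\ k\leq N.
\end{equation}
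Let $x_k=\lambda^k\|\rho(t_k)\1_{\{N>k\}}\|_q$ for $k\geq0$. On $\{N>k-1\}$, the event $\{N>k\}$ has conditional probability $1/2$ given $\cF_{t_{k-1}}$. So \eqref{rho} gives
\begin{equation}\label{rec}
\beta x_{k-1}\leq x_k+K\|R(t_k)\1_{\{N>k\}}\|_q.
\end{equation}
For the same reason, $\sum_{k\geq0}\E[f_k\1_{\{N>k\}}]=2\E f_{N-1}$ whenever $f_k\geq0$ is $\cF_{t_k}$-measurable. In particular,
$$\|x\|_{\ell^q}^q=2\E|\lambda^{N-1}\rho(t_{N-1})|^q\leq2\|Y^*_{0,T}\|_q^q<\infty.$$
Taking $\ell^q$ norms in \eqref{rec} gives $(\beta-1)\|x\|_{\ell^q}\leq K\|R(T)\|_q$. Finally, by \eqref{rho},
$$|Y(T)|\leq K\big(\lambda^{N-1}|\rho(t_{N-1})|+R(T)\big).$$
This proves \eqref{obs}, and the system is controllable.
\end{example}

\section{Norm Optimal Control Problems}

Minimum energy controls were studied by Gashi \cite{Gashi} for deterministic coefficients, and in \cite[Section 5]{WYYY} for random ones. We show that, for noise-continuous systems, one formula serves all exponents.

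\begin{theorem}\label{norm}
Let {\rm(H1)$'$--(H2)$'$} hold, and let \eqref{state} be $L^{p_0}$-exactly controllable by $\bU^{p_0}$ for some $p_0\in(1,\infty)$. Let $(P,\Lambda)$ be a regular solution of \eqref{ric} for the data \eqref{d2}, with $P(0)>0$. Given $p\in(1,\infty)$, $x\in\R^n$ and $\xi\in L^p_{\cF_T}(\Omega;\R^n)$, solve
$$d\varphi=\big[A\varphi+\cS^\top\cR^{-1}(\psi-C\varphi)\big]dt+\sum_k\psi_kdW_k,\qquad\varphi(T)=\xi,$$
and then solve \eqref{adj} with
$$Y(0)=P(0)^{-1}(\varphi(0)-x),\qquad Z=\cR^{-1}(\psi-C\varphi-\cS Y).$$
Both equations are uniquely solvable in $L^p$, and $\bar u=B^\top Y+D^\top Z\in\bU^p$ steers $x$ to $\xi$. Every $u\in\bU^p$ that steers $x$ to $\xi$ satisfies
$$\|\bar u\|_{p;0,T}\leq K_p\|u\|_{p;0,T},$$
where $K_p$ is independent of $x,\xi,u$, and $K_2=1$.
\end{theorem}

\begin{proof}
The coefficients of both equations are bounded by $K(1+|\Lambda|)$. By \eqref{regular} and Lemma \ref{bmo}, their Picard maps are contractions on short intervals, in the norms $\|\varphi^*_{s,t}\|_p+\|\psi\|_{p;s,t}$ and $\|Y^*_{s,t}\|_p$. This is the argument of \cite[Theorems 2.1 and 2.2]{DT}. So both equations are uniquely solvable, and $(x,\xi)\mapsto\bar u$ is a bounded linear map into $\bU^p$.

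Put $X=\varphi-PY$. Then $X(0)=x$ and $X(T)=\xi$. Since $\psi-C\varphi=\cS Y+\cR Z$, It\^o's formula shows that the diffusion coefficient of $X$ is
$$\psi-\Lambda Y-(I_d\otimes P)Z=CX+D\bar u,$$
and that its drift is
$$AX+BB^\top Y+(\cS^\top+PC^\top-\Lambda^\top)Z=AX+B\bar u.$$
Thus $\bar u$ steers $x$ to $\xi$.

Let $X^0$ be the uncontrolled state that starts from $x$. For the target $X^0(T)$, the construction gives $\varphi=X^0$, $\psi=CX^0$, $Y=0$ and $\bar u=0$. By linearity,
$$\|\bar u\|_{p;0,T}\leq K\|\xi-X^0(T)\|_p\leq K_p\|u\|_{p;0,T}.$$
For $p=2$, apply \eqref{pairing} to the control $u-\bar u$ and the pair $(Y,Z)$. This gives $\E\int_0^T\langle u-\bar u,\bar u\rangle dt=0$, so we may take $K_2=1$.
\end{proof}

\end{document}
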